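\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\ve{\varepsilon}
\def\la{\lambda}
\def\law{\xrightarrow{\mathcal L}}
\def\Re{\operatorname{Re}}

\begin{document}

\title{Stable, Gaussian and Poisson limits of the kernel entropy estimator for long memory linear processes with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process with marginal density $f$, whose innovations have tail index $\alpha\in(0,2)$ and whose coefficients vary regularly with index $-\beta$, where $1<\alpha\beta<2$. We determine the limit behavior of the kernel estimator of $\int_\R f^2(x)\,dx$ over the whole range of bandwidths $h_n\to0$. For an explicit sequence $B_n=n^{1/(\alpha\beta)+o(1)}$, the stable limit theorem holds if and only if $B_n^2h_n\to\infty$. At this threshold the limit is a sum of independent stable and normal variables. Below it the limit is normal until $h_n$ reaches the order $n^{-2}$, where it is a Poisson integral. For power law or fractionally integrated coefficients and kernels of bounded variation, the innovations need no smoothness and may be integer valued. We also find the leading term of the bias caused by long memory.
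\end{abstract}

\section{Introduction}

Let $\{\ve_i:i\in\mathbb Z\}$ be i.i.d.\ real random variables with tail index $\alpha\in(0,2)$, and let
\begin{equation}\label{X}
X_n=\sum_{i=0}^\infty a_i\ve_{n-i},
\end{equation}
where $|a_i|$ is regularly varying with index $-\beta$. We work in the long memory region $1<\gamma<2$, where $\gamma=\alpha\beta$. Write $f$ for the density of $X_n$. The functional $\theta=\int_\R f^2(x)\,dx$ determines the quadratic R\'enyi entropy $-\ln\theta$, and its kernel estimator is
\[
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le j<i\le n}K\Big(\frac{X_i-X_j}{h_n}\Big).
\]
Here and below $0<h_n\to0$, and $K$ is even and bounded, with $\int K=1$ and $\int u^2|K(u)|\,du<\infty$.

For independent data, such statistics are understood even at very small bandwidths, where normal and Poisson limits occur; see Jammalamadaka and Janson \cite{JJ} and Leonenko and Seleznjev \cite{LS}. K\"allberg, Leonenko and Seleznjev \cite{KLS} treated $m$-dependent data. Sang, Sang and Xu \cite{SSX} and Xiong and Xu \cite{XX} proved asymptotic normality for short memory linear processes.

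The long memory case was studied by Liu and Xu \cite{LX}. They assumed that $a_i\sim c_0i^{-\beta}$ and that the characteristic function of $\ve_1$ decays polynomially. Their Theorem 2.1 approximates the centered estimator by $\frac2n\sum_i(f(X_i)-\theta)$. Their Theorem 2.2 gives stable limits for $\alpha\ne1$ and $\beta\ne1$, under further conditions on $\ve_1$, when $nh_n\to\infty$ and $h_n$ decays at least at a certain polynomial rate. For $\beta<1$ the limit stated there is zero, since it contains the factor $\int f\,df$. Liu, Xiong and Xu \cite[Theorems 1.2 and 1.3]{LXX} later obtained $\gamma$-stable limits for partial sums that cover this case, as well as $\beta=1$ and symmetric innovations with $\alpha=1$; see also \cite{S,BHP}, and \cite{XXY} for the critical regions. Together, \cite{LX} and \cite{LXX} yield a nondegenerate stable limit for $T_n(h_n)$. However, the error bound in \cite{LX} contains the term $(n^3h_n^2)^{-1/2}$, so this argument requires $n^{1/2+1/\gamma}h_n\to\infty$. We know of no stronger result for the estimator in this region.

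In this paper we show that the exact threshold for the stable limit is $B_n^{-2}=n^{-2/\gamma+o(1)}$, and we find the limits at and below the threshold. A dichotomy between large and small bandwidths is familiar from pointwise density estimation under long memory, see Wu and Mielniczuk \cite{WM} and, for infinite variance, Honda \cite{H}. Here the normal component comes from a degenerate $U$-statistic, and we prove that it is asymptotically independent of the stable component. We need neither balanced tails nor coefficients of constant sign. Smoothness of the innovations, which is assumed in \cite{LX,LXX,XXY}, can be replaced by regularity of the coefficients, and for moderate bandwidths and smooth kernels it can be dropped altogether.

We write $c$ for positive constants that do not depend on $n$, the bandwidth, the time indices or the Fourier variables. We put $\iota=\sqrt{-1}$ and $\widehat g(\la)=\int e^{\iota\la x}g(x)\,dx$. The characteristic functions of $X_n$ and $\ve_1$ are $\phi$ and $\phi_\ve$, and $\|\cdot\|_2$ is the norm of $L^2(\P)$. The relation $x\asymp y$ means that $x/y$ is bounded away from $0$ and $\infty$, and $\Delta a_i=a_{i+1}-a_i$.

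Section 2 states the results. Section 3 compares the bias formula with the simulation in \cite{LX}. The proofs are in Section 4.

\section{Main Results}

Let $Z$ be the centered, totally skewed $\gamma$-stable variable with
\[
\E e^{\iota tZ}=e^{\Psi(t)},\qquad \Psi(t)=\gamma\int_0^\infty(e^{\iota tx}-1-\iota tx)x^{-1-\gamma}\,dx.
\]
Its law is $S_\gamma(\sigma_\gamma,1,0)$, where $\sigma_\gamma^\gamma=\Gamma(2-\gamma)|\cos(\pi\gamma/2)|/(\gamma-1)$. Let $W$ be standard normal and independent of $Z$. The following assumption is in force throughout.
\begin{enumerate}
\item[({\bf H})] $\P(|\ve_1|>x)$ and $|a_i|$ are regularly varying with indices $-\alpha$ and $-\beta$, where $0<\alpha<2$ and $1<\gamma=\alpha\beta<2$, and the series \eqref{X} converges almost surely.
\end{enumerate}
Convergence is automatic if $\beta>1$ or $\E\ve_1=0$. Note that $\beta>1/2$. By Lemma \ref{decay} below, ({\bf H}) implies that $f$ exists and has bounded derivatives of all orders. The first two theorems also require \emph{one} of the following conditions.
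\begin{enumerate}
\item[({\bf A1})] $|\phi_\ve(\la)|\le c(1+|\la|)^{-\delta}$ for some $\delta>0$.
\item[({\bf B})] For each integer $k\ge0$, $|\Delta^ka_i|\asymp i^{-\beta-k}$ as $i\to\infty$, and $K$ has bounded variation.
\end{enumerate}
Condition ({\bf A1}) is the first of the three assumptions of \cite{LX}; the other two are not used. Condition ({\bf B}) places no restriction on the innovations. It admits $a_i=c_0i^{-\beta}$ and, for noninteger $\beta$, the coefficients of $(1-z)^{\beta-1}$.

Put $K_h=h^{-1}K(\cdot/h)$, $f_h=K_h*f$ and $\theta_h=\int f_hf$. By Plancherel's theorem,
\begin{equation}\label{smoothbias}
\theta_h-\theta=-\frac{h^2}{2}\int u^2K(u)\,du\int f'(x)^2\,dx+o(h^2).
\end{equation}
Choose $u_n$ with $n\P(|\ve_1|>u_n)\to1$, and define
\[
N(x)=\#\{i:|a_i|x>1\},\qquad B_n=N(u_n),\qquad r_n=\sum_{i\ge n}\P(|a_i\ve_1|>1).
\]
These are regularly varying with indices $1/\beta$, $1/\gamma$ and $1-\gamma$. Since $2-\gamma<1/\gamma$, we have $nr_n=o(B_n)$. Finally, let
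\[
g(x)=\frac12\int\big(f(y+x)-f(y)\big)^2dy,\qquad \kappa=\int_0^\infty g(t^{-\beta})\,dt,\qquad \sigma^2=2\theta\int K^2(u)\,du.
\]
As $g(x)\asymp x^2\wedge1$, we have $0<\kappa<\infty$.

\begin{theorem}\label{thm1}
Suppose that ({\bf A1}) or ({\bf B}) holds. For all large $n$ and all $h\in(0,1]$, we have $|\E T_n(h)-\theta_h|\le cr_n$ and
\begin{equation}\label{rem}
\E\Big|T_n(h)-\theta_h-\frac2n\sum_{i=1}^n\big(f_h(X_i)-\theta_h\big)\Big|\le c\Big(r_n+\frac1{n\sqrt h}\Big).
\end{equation}
If moreover $a_i>0$ for all large $i$, then
\begin{equation}\label{bias}
\frac{\E T_n(h_n)-\theta_{h_n}}{r_n}\longrightarrow\frac{(\gamma-1)\,\omega_\alpha J}{\pi(2-\gamma)(3-\gamma)}\int|\la|^\alpha|\phi(\la)|^2\,d\la\in(0,\infty),
\end{equation}
where
\[
\omega_\alpha=\alpha\int_0^\infty\frac{1-\cos x}{x^{1+\alpha}}\,dx,\qquad J=\int_0^\infty\Big[x^{-\gamma}+(1+x)^{-\gamma}-\big(x^{-\beta}-(1+x)^{-\beta}\big)^\alpha\Big]dx.
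\]
\end{theorem}

\begin{theorem}\label{thm2}
Suppose that ({\bf A1}) or ({\bf B}) holds.
\begin{enumerate}
\item[(1)] If $B_n^2h_n\to\infty$, then
\begin{equation}\label{stable}
\frac n{B_n}\big[T_n(h_n)-\theta_{h_n}\big]\law-2\kappa Z.
\end{equation}
\item[(2)] If $B_n^2h_n\to w\in[0,\infty)$ and $n^2h_n\to\infty$, then
\[
n\sqrt{h_n}\,\big[T_n(h_n)-\theta\big]\law\sigma W-2\kappa\sqrt w\,Z.
\]
\item[(3)] If $n^2h_n\to w\in(0,\infty)$, then $T_n(h_n)\law\frac2w\sum_{x\in\Pi}K(x)$, where $\Pi$ is a Poisson process on $\R$ with intensity $\theta w/2$.
\item[(4)] If $n^2h_n\to0$, then $T_n(h_n)\to0$ in probability.
\end{enumerate}
Consequently, \eqref{stable} holds if and only if $B_n^2h_n\to\infty$; $n\sqrt{h_n}[T_n(h_n)-\theta]\law\sigma W$ if and only if $B_n^2h_n\to0$ and $n^2h_n\to\infty$; and $T_n(h_n)$ is consistent if and only if $n^2h_n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm3}
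Assume only ({\bf H}), and let $K$ be continuous with $\int\la^2|\widehat K(\la)|\,d\la<\infty$. If $h_n\ge n^{-\varrho}$ for some $\varrho<1/(\alpha+\gamma)$, then \eqref{stable} holds. In particular, for every process satisfying ({\bf H}),
\[
\frac n{B_n}\big[T_n(n^{-1/4})-\theta\big]\law-2\kappa Z.
\]
\end{theorem}

\begin{remark}
In \eqref{stable} one may center at $\E T_n(h_n)$, and also at $\theta$ if $nh_n^2=o(B_n)$. In the setting of \cite[Theorem 2.2]{LX}, where $a_i\sim c_0i^{-\beta}$ and $\P(|\ve_1|>x)\sim(c_++c_-)x^{-\alpha}$, we obtain
\[
n^{1-1/\gamma}\big[T_n(h_n)-\E T_n(h_n)\big]\law-2\kappa\,c_0^{1/\beta}(c_++c_-)^{1/\gamma}Z
\]
exactly when $n^{2/\gamma}h_n\to\infty$. This scale agrees with \cite{LXX}; in \cite{LX} the factor $\sigma_\gamma$ appears inverted. By \eqref{S} below, replacing $f_h(X_i)-\theta_h$ by $f(X_i)-\theta$ in \eqref{rem} costs at most $ch^2\sqrt{r_n}$. Thus Theorem \ref{thm1} removes from \cite[Theorem 2.1]{LX} both the term $(n^3h^2)^{-1/2}$ and the loss in the exponent of $n$. By \eqref{bias}, the term $r_n$ cannot be reduced.
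\end{remark}

\begin{remark}
The normal range gives confidence intervals without estimating $\alpha$, $\beta$ or $\kappa$. If $\gamma>\gamma_0>1$ for a known $\gamma_0$, take $h_n=n^{-2/\gamma_0}$. Then $n\sqrt{h_n}\,[T_n(h_n)-\theta]/(2|T_n(h_n)|\int K^2)^{1/2}\law W$.
\end{remark}

\section{Comparison with Simulation}

The simulation in \cite{LX} uses $\phi_\ve(\la)=e^{-|\la|^\alpha}$, $a_0=1$ and $a_i=i^{-\beta}$. Put $\Sigma=\sum_ia_i^\alpha$. In this model $(\gamma-1)\omega_\alpha r_n\sim n^{1-\gamma}$ and $\int|\la|^\alpha|\phi|^2d\la=\pi\theta/(\alpha\Sigma)$, so \eqref{bias} becomes
\[
\E T_n(h_n)-\theta_{h_n}\sim\frac{J\theta}{\alpha\Sigma(2-\gamma)(3-\gamma)}\,n^{1-\gamma}.
\]
This bias is positive, whereas the smoothing bias \eqref{smoothbias} is negative for the Gaussian kernel. When it dominates, the bias should shrink by a factor of about $5^{1-\gamma}$ between $n=1000$ and $n=5000$. We ran no new simulation. The figures below come from the two designs with the strongest memory in Tables 1 and 2 of \cite{LX}.
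\begin{center}
\begin{tabular}{cccccc}
\hline
$\alpha$&$\beta$&bias, $n=1000$&bias, $n=5000$&ratio&$5^{1-\gamma}$\\
\hline
0.5&2.5&0.0022&0.0014&0.64&0.67\\
1.5&0.9&0.0070&0.0037&0.53&0.57\\
\hline
\end{tabular}
\end{center}

\section{Proofs}

We begin with some notation and five lemmas. The uniform convergence theorem, Potter's bounds and Karamata's theorem \cite{BGT} are used freely. Hoeffding's decomposition reads
\begin{equation}\label{hoeff}
T_n(h)-\theta_h=\frac2n\sum_{i=1}^n\big(f_h(X_i)-\theta_h\big)+R_n,\qquad R_n=\frac2{n(n-1)}\sum_{j<i}H(X_i,X_j),
\end{equation}
where $H(x,y)=K_h(x-y)-f_h(x)-f_h(y)+\theta_h$.

Let $\F_i=\sigma(\ve_k:k\le i)$ and $\mathcal P_i=\E[\,\cdot\,|\F_i]-\E[\,\cdot\,|\F_{i-1}]$. Often suppressing the argument $\la$, we write
\begin{gather*}
e_i=e^{\iota\la X_i}-\phi(\la),\qquad S_k=\sum_{j=1}^ke_j,\qquad C_d=\E[e_d\overline{e_0}],\\
\phi_l=\prod_{0\le s<l}\phi_\ve(\la a_s),\qquad\delta_l(x)=e^{\iota\la a_lx}-\phi_\ve(\la a_l),\qquad X_{i,l}=\sum_{s>l}a_s\ve_{i-s}.
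\end{gather*}
As in \cite{LX}, $e_i$ is the orthogonal sum over $l\ge0$ of
\begin{equation}\label{proj}
\mathcal P_{i-l}e_i=\phi_l\,\delta_l(\ve_{i-l})\,e^{\iota\la X_{i,l}}.
\end{equation}
The sequence $\nu_l=\E(a_l^2\ve_1^2\wedge1)\sim\frac2{2-\alpha}\P(|a_l\ve_1|>1)$ is regularly varying with index $-\gamma$, and
\begin{equation}\label{delta}
\|\delta_l(\ve_1)\|_2\le\|e^{\iota\la a_l\ve_1}-1\|_2\le2(1+|\la|)\sqrt{\nu_l}.
\end{equation}
Since $1<\gamma<2$, Karamata's theorem gives $(\gamma-1)r_d\sim d\,\P(|a_d\ve_1|>1)$ and, for $d\ge0$ and $k\ge1$,
\begin{equation}\label{kar}
\sum_{l\ge d}\nu_l\le cr_d,\qquad\sum_{l\ge0}\sqrt{\nu_l\nu_{l+d}}\le cr_d,\qquad\sum_{0\le d<k}r_d\le ckr_k.
\end{equation}
(For the second bound, split the sum at $l=d$.) It follows that
\begin{equation}\label{cov0}
|C_d(\la)|\le c(1+|\la|)^2|\phi_d(\la)|\,r_d.
\end{equation}

We also use the quantity
\[
\langle t\rangle=(1-|\phi_\ve(t)|^2)^{1/2}=2^{-1/2}\|e^{\iota t(\ve_1-\ve_2)}-1\|_2.
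\]
It is even and subadditive, and $|\phi_\ve(t)|\le e^{-\langle t\rangle^2/2}$. As $\ve_1$ is nondegenerate, there is $t_0>0$ with $\langle t\rangle\ge c|t|$ for $|t|\le t_0$. Quantities of this kind are standard in Littlewood--Offord theory, see \cite{TV}. The first lemma combines subadditivity with differencing in the manner of Weyl and van der Corput.

\begin{lemma}\label{diff}
Assume ({\bf B}) and let $p\ge1$. For an integer $d\ge1$ and $\la,\mu\in\R$, put $\rho=\max\{|\la+\mu|^{1/\beta},|\la d|^{1/(\beta+1)}\}$. There are constants $c$ and $M_0$ such that, if $M\ge\max(M_0,d^6)$ and $d\le\rho\le M^p$, then
\[
\prod_{0\le l<M}|\phi_\ve(\la a_{l+d}+\mu a_l)|\le\exp\big(-c\rho^{1/(6p)}\big).
\]
\end{lemma}

\begin{proof}
Put $u=\la+\mu$, $v=\la d$ and $\rho_k=\max\{|u|^{1/(\beta+k)},|v|^{1/(\beta+k+1)}\}$. Since $\rho_0=\rho\ge1$ and $\beta>1/2$, we have $\rho_{k+1}\ge\rho_k^{1/3}$ and $\rho_k\le\rho^{(\beta+1)/(\beta+k+1)}$. Let $k\ge0$ be the first index with $\rho_k\le\sqrt M$. Then $k\le2p(\beta+1)$, and either $k=0$ or $\rho_k\ge M^{1/6}$. In both cases $\rho_k\ge\max(d,\rho^{1/(6p)})$.

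For $b_l=\la a_{l+d}+\mu a_l$ we have
\[
\Delta^kb_l=x_l+y_l,\qquad x_l=u\Delta^ka_l,\qquad y_l=\frac vd\sum_{s=0}^{d-1}\Delta^{k+1}a_{l+s}.
\]
The sign of $\Delta^{k+1}a_l$ is eventually constant, because $\Delta^{k+2}a_l=o(|\Delta^{k+1}a_l|)$. Hence there are constants $C,l_0\ge1$ such that, for $l\ge\max(d,l_0)$, the numbers $|x_l|$ and $|y_l|$ are within a factor $C$ of $|u|l^{-\beta-k}$ and $|v|l^{-\beta-k-1}$, respectively. Call such an $l$ bad if $|x_l|/|y_l|\in[1/2,2]$. The ratio of two bad indices is at most $4C^4$.

Fix $A>\max(8C^4,l_0)$ with $2CA^{-\beta}\le t_0$. One of the intervals $[A\rho_k,2A\rho_k]$ and $[A^2\rho_k,2A^2\rho_k]$ has no bad index, and on that interval
\[
(2C)^{-1}(2A^2)^{-\beta-k-1}\le|\Delta^kb_l|\le t_0.
\]
The interval contains at least $\rho_k$ integers, and it lies in $[0,M-k)$ if $M_0$ is large. Subadditivity and Minkowski's inequality now give
\[
c\rho_k\le\sum_{l<M-k}\langle\Delta^kb_l\rangle^2\le4^k\sum_{l<M}\langle b_l\rangle^2,
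\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{decay}
(i) Let $q>0$ and $0<p<\beta$; under ({\bf B}) any $p>0$ is allowed. For $d\ge1$ and $|\la|\le d^p$, we have $|\phi_d(\la)|\le c(1+|\la|)^{-q}$ and
\begin{equation}\label{cov}
|C_d(\la)|\le c\,r_d(1+|\la|)^{-2}.
\end{equation}
In particular, $\phi$ decays faster than any power.

(ii) Under ({\bf A1}) or ({\bf B}), the variables $X_d-X_0$, $d\ge1$, have uniformly bounded densities, and \eqref{cov} holds for all $d\ge1$ and $\la\in\R$. Hence
\begin{equation}\label{S}
\E|S_k(\la)|^2\le n+cn^2r_n(1+|\la|)^{-2}\le cn^2r_n,\qquad k\le n.
\end{equation}
\end{lemma}

\begin{proof}
(i) By \eqref{cov0} it suffices to bound $\phi_d$, and we may take $|\la|$ large. Put $x=2|\la|/t_0$. Since $x|a_{N(x)}|\to1$, we have $2^{-\beta-2}t_0\le|\la a_l|\le t_0$ for $N(x)\le l<2N(x)$. If $p<\beta$, then $d\ge|\la|^{1/p}\ge2N(x)$, so $|\phi_d(\la)|\le e^{-cN(x)}$, which is enough. Under ({\bf B}), apply Lemma \ref{diff} with $(0,\la,1,d)$ in place of $(\la,\mu,d,M)$.

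(ii) We claim that, uniformly in $d\ge1$,
\begin{equation}\label{incr}
|\E e^{\iota\la(X_d-X_0)}|=|\phi_d(\la)|\prod_{l\ge0}|\phi_\ve(\la(a_{l+d}-a_l))|\le c(1+|\la|)^{-4}.
\end{equation}
Under ({\bf A1}), the factor $\phi_d$ gives this for all $d$ beyond some $d_0$. For each $d\le d_0$ the infinite product gives it, as $a_{l+d}\ne a_l$ infinitely often. Under ({\bf B}), use (i) when $|\la|\le d^\beta$. When $|\la|>d^\beta$, use Lemma \ref{diff} with $\mu=-\la$, $p=1$ and $M$ large.

The density bound follows from \eqref{incr}. For $|\la|\le\sqrt d$, \eqref{cov} is contained in (i). For $|\la|>\sqrt d$, \eqref{incr} gives $|C_d|\le cd^{-1}(1+|\la|)^{-2}$, and $d^{-1}\le cr_d$.
\end{proof}

Set $\eta=(2-\gamma)/8$. Let $\tau=0$ if ({\bf A1}) holds and $\tau=n^{-5}$ otherwise, and put $\chi(\la)=e^{-\tau^2\la^2/2}$.

\begin{lemma}\label{window}
Assume ({\bf A1}) or ({\bf B}). For large $n$ there are integers $1\le m\le L\le M\le n^\eta$, depending on $n$, such that $m/L\to0$, $\chi(\la)|\phi_m(\la)|\le c(1+|\la|)^{-4}$, and the functions
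\[
\Phi_d(\la,\mu)=\chi(\la)\chi(\mu)\prod_{0\le l<M-L}|\phi_\ve(\la a_{l+d}+\mu a_l)|
\]
satisfy $\iint\Phi_d\le n^\eta$ for $1\le d<L$.
\end{lemma}

\begin{proof}
Under ({\bf A1}), take $m$ fixed and large. For fixed $d$, the vectors $(a_{l+d},a_l)$ are not eventually parallel. Otherwise $a_{l+d}/a_l$ would be eventually constant, of modulus one by regular variation, contradicting $a_l\to0$. So there are infinitely many disjoint pairs of linearly independent vectors among them. Each pair contributes to the product a factor $O((1+|\la|+|\mu|)^{-\delta})$. Thus for each $L$ there is $M\ge L$ with $\max_{d<L}\iint\Phi_d<\infty$. Now let $L\to\infty$ slowly enough.

If ({\bf A1}) fails, then ({\bf B}) holds. Take $m=\lceil n^{\eta'}\rceil$, $L=m^2$ and $M=L+L^6$, with $\eta'>0$ so small that $M+L^{2\beta}=o(n^\eta)$. For $|\la|>n^6$ we have $\chi(\la)\le\exp(-|\la|^{1/3}/2)$. Together with Lemma \ref{decay}(i), this gives the bound on $\chi\phi_m$. It also shows that the integral of $\Phi_d$ outside $[-n^6,n^6]^2$ is bounded. In the notation of Lemma \ref{diff}, the set $\{\rho<d\}$ has area $4d^{2\beta}$. On the rest of the square that lemma applies with a fixed $p$, and the integral is bounded there too. Hence $\iint\Phi_d\le4L^{2\beta}+c$.
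\end{proof}

The next lemma treats the linear term in \eqref{hoeff}, under ({\bf H}) alone. The reduction to an i.i.d.\ sum follows the strategy of \cite{S,LXX}. Put
\[
G(x)=\sum_{l\ge0}g(a_lx),\qquad\zeta_k=\frac{G(\ve_k)-\E G(\ve_1)}{\kappa B_n},\qquad Z_n=\sum_{k=1}^n\zeta_k.
\]

\begin{lemma}\label{linear}
We have $Z_n\law Z$ and, for every $h=h_n\to0$,
\[
\E\Big|\frac1{B_n}\sum_{i=1}^n\big(f_h(X_i)-\theta_h\big)+\kappa Z_n\Big|\to0.
\]
\end{lemma}

\begin{proof}
The function $G$ is even, nonnegative and locally bounded. As $x\to\infty$, we have $x|a_{\lfloor tN(x)\rfloor}|\to t^{-\beta}$ for each $t>0$. Since $2\beta>1$, Potter's bounds and dominated convergence give
\[
G(x)/N(x)=\int_0^\infty g(xa_{\lfloor tN(x)\rfloor})\,dt\to\kappa.
\]
Therefore $n\P(G(\ve_1)>\kappa B_ny)\to y^{-\gamma}$ for $y>0$, and $Z_n\law Z$ by the classical limit theorem for i.i.d.\ sums. For $Y=G(\ve_1)/B_n$ and $p\in(\gamma,2]$, Karamata's theorem also gives
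\begin{equation}\label{trunc}
\E[Y^p1_{\{Y\le1\}}]+\E[Y1_{\{Y>1\}}]\le c/n.
\end{equation}

Fix $\gamma'$ with $2-1/\gamma<\gamma'<\min(\gamma,3/2)$, so that $n^{2-\gamma'}=o(B_n)$. Let $e_i'=e_i-\phi\sum_{l\ge0}\delta_l(\ve_{i-l})$. By \eqref{proj}, $\mathcal P_{i-l}e_i'=\delta_l(\ve_{i-l})(\phi_le^{\iota\la X_{i,l}}-\phi)$. The two factors are independent. Since $\phi=\phi_l\,\phi_\ve(\la a_l)\E e^{\iota\la X_{i,l}}$,
\[
\|\phi_le^{\iota\la X_{i,l}}-\phi\|_2\le\Big(\sum_{s>l}\langle\la a_s\rangle^2\Big)^{1/2}+|1-\phi_\ve(\la a_l)|\le c(1+|\la|)\sqrt{r_l}.
\]
Hence $\|\mathcal P_{i-l}e_i'\|_2\le c(1+|\la|)^2(1+l)^{1/2-\gamma'}$. The covariance of $e'$ at lag $d$ is then at most $c(1+|\la|)^4(1+d)^{2-2\gamma'}$ in modulus, and
\begin{equation}\label{eprime}
\Big\|\sum_{i=1}^ne_i'\Big\|_2\le c(1+|\la|)^2n^{2-\gamma'}.
\end{equation}

Define $g_h(x)=\frac1{2\pi}\int\widehat K(\la h)|\phi(\la)|^2(1-\cos\la x)\,d\la$. Then $g_0=g$, and $|\widehat K(\la h)-1|\le c\la^2h^2$ gives $|g_h-g|\le ch^2g$. Because $\widehat K$ is real,
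\[
\sum_{i=1}^n\big(f_h(X_i)-\theta_h\big)=\frac1{2\pi}\int\widehat K(\la h)\Re(\overline\phi S_n)\,d\la.
\]
By \eqref{eprime}, this differs by $O(n^{2-\gamma'})$ in $L^1$ from
\[
-\sum_{l\ge0}\sum_{i=1}^n\big(g_h(a_l\ve_{i-l})-\E g_h(a_l\ve_1)\big).
\]
Replacing $\ve_{i-l}$ by $\ve_i$ affects $2(l\wedge n)$ terms of the inner sum. The $L^1$ error is at most $c\sum_l(l\wedge n)\nu_l\le cn^{2-\gamma'}$. Replacing next $g_h$ by $g$ changes the result by the centered sum of $n$ i.i.d.\ variables that are bounded in modulus by $ch^2G(\ve_i)$. Splitting them at $G(\ve_i)=B_n$ and using \eqref{trunc} with $p=2$ bounds this error by $ch^2B_n$. What remains is $-\kappa B_nZ_n$.
\end{proof}

The last lemma is Jakubowski's principle of conditioning \cite{Ja}.

\begin{lemma}\label{cond}
For each $n$, let $(\G_b)$ be a filtration and $(Y_b)$ a finite sequence of real variables, with $Y_b$ measurable with respect to $\G_{b+1}$. Put $z_b=\E[e^{\iota Y_b}-1|\G_b]$. Suppose that $\sum_b|z_b|$ is tight, and that $\max_b|z_b|\to0$ and $\sum_bz_b\to z$ in probability, where $z$ is a constant. Then $\E\exp(\iota\sum_bY_b)\to e^z$.
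\end{lemma}

\begin{proof}
The hypotheses give $\prod_b(1+z_b)\to e^z$ in probability. Replace $Y_b$ by zero on the $\G_b$-measurable event $\{\prod_{b'\le b}|1+z_{b'}|<|e^z|/2\}$. With probability tending to one, nothing changes. For the new array, $\prod_be^{\iota Y_b}/(1+z_b)$ is bounded by $2/|e^z|$ and has mean one by successive conditioning. Bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We use four steps.

\medskip\noindent{\bf Step 1.} We compute the bias. By Fourier inversion and \eqref{incr},
\begin{equation}\label{ER}
\E T_n(h)-\theta_h=\frac1{\pi n(n-1)}\sum_{d=1}^{n-1}(n-d)\int\widehat K(\la h)\Re C_d(\la)\,d\la.
\end{equation}
This is $O(r_n)$ by \eqref{cov}.

Now let $a_i>0$ for large $i$, and fix $\la\ne0$. By \eqref{proj},
\[
C_d=\sum_{l\ge0}\Big\{\phi_{l+d}\overline{\phi_l}\,\E e^{\iota\la(X_{d,l+d}-X_{0,l})}\Big\}\,\E\big[\delta_{l+d}(\ve_1)\overline{\delta_l(\ve_1)}\big].
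\]
The $l$th term is $O(\sqrt{\nu_l\nu_{l+d}})$. By Karamata's theorem, the sum over $l/d\notin[1/A,A]$, divided by $r_d$, tends to zero as $d\to\infty$ and then $A\to\infty$. On the remaining range the factor in braces tends uniformly to $|\phi|^2$, because $X_{0,l}\to0$ in probability. With $s=\la a_{l+d}$ and $t=\la a_l$, the other factor is
\[
\E\big[(e^{\iota s\ve_1}-1)(e^{-\iota t\ve_1}-1)\big]-(\phi_\ve(s)-1)(\phi_\ve(-t)-1).
\]
The last product is $o(\nu_d)$, since $|\phi_\ve(t)-1|\le c|t|^p$ for $\alpha/2<p<\alpha\wedge1$. The expectation has real part $v(s)+v(t)-v(t-s)$, where $v(t)=\E(1-\cos t\ve_1)\sim\omega_\alpha\P(|t\ve_1|>1)$ as $t\to0$. Passing to the limit in the Riemann sum gives
\[
\Re C_d(\la)/r_d\to(\gamma-1)\,\omega_\alpha J\,|\la|^\alpha|\phi(\la)|^2.
\]
The integrand of $J$ is positive and at most $c(x(1+x))^{-\gamma/2}$, so $0<J<\infty$. Now \eqref{bias} follows from \eqref{ER}, the domination \eqref{cov}, and $\sum_{d<n}(n-d)r_d\sim n^2r_n/((2-\gamma)(3-\gamma))$.

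\medskip\noindent{\bf Step 2.} We perturb the observations. By Lemma \ref{decay}(ii), $\E|H(X_i,X_j)|\le c$ for $i\ne j$. So \eqref{rem} is trivial for $h<n^{-3}$, and we assume $h\ge n^{-3}$.

Let $\xi_i$ be i.i.d.\ standard normal variables, independent of the innovations. Replace $X_i$ by $X_i+\tau\xi_i$, include $\xi_k$, $k\le i$, in $\F_i$, and define $f,f_h,\theta_h,\phi,e_i,S_k,H$ and $R_n$ from the new variables. Under ({\bf A1}) the observations are unchanged. Under ({\bf B}) we have $\int|K_h(x+y)-K_h(x)|\,dx\le c|y|/h$, and $f_h$ is Lipschitz uniformly in $h$. By Lemma \ref{decay}(ii), $R_n$ therefore changes by at most $c\tau/h\le cn^{-2}$ in $L^1$, which is negligible.

Lemma \ref{decay}(ii) remains true for the new variables, since $C_d$, $d\ge1$, and the left side of \eqref{incr} are only multiplied by $\chi^2$. Lemma \ref{window} and \eqref{proj}--\eqref{kar} give three more facts.
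\begin{enumerate}
\item[(a)] For $t\le i-m$, $|\E[e^{\iota\la X_i}|\F_t]|\le c(1+|\la|)^{-4}$. So the conditional density of $X_i$ given $\F_t$ is at most $c$.
\item[(b)] If $e_i^*=\E[e_i|\F_{t_i}]$ with nonrandom $t_i\le i-m$, then $\|\mathcal P_{i-l}e_i^*\|_2\le c(1+|\la|)^{-3}\sqrt{\nu_l}$. Hence $|\E e_i^*\overline{e_{i'}^*}|\le c(1+|\la|)^{-6}r_{|i-i'|}$.
\item[(c)] For $0<i-i'<L$, the conditional characteristic function of $(X_i,X_{i'})$ given $\F_{i-M}$ is bounded in modulus by $\Phi_{i-i'}$. So the conditional density is at most $n^\eta$.
\end{enumerate}

\noindent{\bf Step 3.} We split $R_n$ into a martingale-like part and a smooth part, as is done for density estimators in \cite{WM}. For $M<i\le n$ let
\[
F_i(x)=\sum_{j=1}^{i-M}\big(K_h(x-X_j)-f_h(x)\big),\qquad A_i=\E[F_i(X_i)|\F_{i-m}],\qquad V_i=F_i(X_i)-A_i.
\]
The function $F_i$ is $\F_{i-M}$-measurable, and $\widehat F_i(\la)=\widehat K(\la h)S_{i-M}(\la)$. With $e_i^*=\E[e_i|\F_{i-m}]$, Parseval's formula and (a) give
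\[
\sum_{j=1}^{i-M}H(X_i,X_j)=V_i+A_i-\int F_if=V_i+\frac1{2\pi}\int\widehat K(\la h)\,e_i^*\,\overline{S_{i-M}}\,d\la.
\]
Now $\sum_ie_i^*\overline{S_{i-M}}=\sum_{1\le j\le k\le n-M}e^*_{k+M}\overline{e_j}$. Group the pairs $j<k$ according to the smallest dyadic interval containing both. This partitions them into rectangles: for each $s\ge0$ with $2^s\le n$, there are at most $n2^{-s}$ rectangles with sides at most $2^s$. Apply the Cauchy--Schwarz inequality, (b) and \eqref{S} to each rectangle and each diagonal term. Since $kr_k$ is regularly varying with positive index, we get
\[
\E\Big|\sum_ie_i^*\overline{S_{i-M}}\Big|\le\frac{cn}{(1+|\la|)^3}\sum_{2^s\le n}2^sr_{2^s}\le\frac{cn^2r_n}{(1+|\la|)^3}.
\]
The pairs with $i-j<M$ contribute at most $cM/n\le cr_n$ to $\E|R_n|$. Therefore
\begin{equation}\label{RV}
\E\Big|R_n-\frac2{n(n-1)}\sum_{i=M+1}^nV_i\Big|\le cr_n.
\end{equation}

\noindent{\bf Step 4.} We bound sums of the $V_i$. By (a), Plancherel's theorem and \eqref{S},
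\[
\E V_i^2\le\E F_i(X_i)^2\le c\int\widehat K(\la h)^2\,\E|S_{i-M}|^2\,d\la\le c\Big(\frac nh+n^2r_n\Big),
\]
and $\|A_i\|_2\le c\int\|S_{i-M}\|_2(1+|\la|)^{-4}d\la\le cn\sqrt{r_n}$. If $i-i'\ge m$, then $\E V_iV_{i'}=0$. If $0<i-i'<m$, then $A_{i'}$ is $\F_{i-m}$-measurable, so
\[
\E V_iV_{i'}=\E[F_i(X_i)F_{i'}(X_{i'})]-\E[A_iF_{i'}(X_{i'})].
\]
By (c), the modulus of the first term is at most
\[
c\iint\E|S_{i-M}(\la)S_{i'-M}(\mu)|\,\Phi_{i-i'}(\la,\mu)\,d\la\,d\mu\le cn^{2+\eta}r_n.
\]
That of the second is at most $m\E A_i^2+m^{-1}\E F_{i'}(X_{i'})^2$. Thus, for every set $I$ of integers in $(M,n]$,
\begin{equation}\label{var}
\E\Big(\sum_{i\in I}V_i\Big)^2\le c|I|\Big(\frac nh+n^{2+2\eta}r_n\Big).
\end{equation}
Since $n^{2\eta-1}\le cr_n$, \eqref{rem} follows from \eqref{RV} and \eqref{var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $h=h_n$.

\medskip\noindent{\bf Step 1.} We prove (1) and (4). Part (1) follows from \eqref{hoeff}, Lemma \ref{linear} and \eqref{rem}, because $nr_n=o(B_n)$.

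For (4), choose $v_n\to\infty$ with $n^2hv_n\to0$. By Lemma \ref{decay}(ii), the probability that $|X_i-X_j|\le hv_n$ for some $j<i\le n$ tends to zero. The pairs at a larger distance contribute at most $c\int_{|u|>v_n}|K(u)|\,du\to0$ in $L^1$.

\medskip\noindent{\bf Step 2.} We reduce (2) and (3) to a martingale. In these cases $B_n^2h$ and $1/(n^2h)$ are bounded. Since $2/\gamma>1+4\eta$,
\begin{equation}\label{sparse}
n^{1+2\eta}h\to0.
\end{equation}
Let $U_n=2n^{-1}\sqrt h\sum_iV_i$, which is bounded in $L^2$ by \eqref{var}. By \eqref{smoothbias}, \eqref{hoeff}, Lemma \ref{linear} and \eqref{RV},
\begin{equation}\label{two}
n\sqrt h\,[T_n(h)-\theta]=U_n-2\kappa B_n\sqrt h\,Z_n+o_\P(1).
\end{equation}
To study $U_n$ we use the perturbed variables of the preceding proof; $\theta$ keeps its original meaning.

Fix $t\in\R$ and put $s=2t/(n\sqrt h)$. For $0\le b<\lfloor n/L\rfloor$ define
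\[
\G_b=\F_{bL},\qquad I_b=\{i>M:\ bL+m\le i\le(b+1)L\},\qquad D_b=sh\sum_{i\in I_b}V_i.
\]
Then $D_b$ is $\G_{b+1}$-measurable and $\E[D_b|\G_b]=0$. The sets $I_b$ omit at most $nm/L+L=o(n)$ indices of $(M,n]$. So \eqref{var} and \eqref{sparse} give $tU_n-\sum_bD_b\to0$ in $L^2$.

\medskip\noindent{\bf Step 3.} We show that close pairs do not cluster within a block. Put $K_{ij}=K((X_i-X_j)/h)$, and let $\sum^{(b)}$ denote summation over $i\in I_b$ and $1\le j\le i-M$. By (a), $|A_i|\le c\int|F_i|\le cn$. As $f_h$ is bounded,
\begin{equation}\label{Db}
\Big|D_b-\sum\nolimits^{(b)}sK_{ij}\Big|\le c|s|Lnh.
\end{equation}
We have $\E|K_{ij}|\le ch$. For distinct pairs in the same sum we claim that
\begin{equation}\label{pair}
\E|K_{ij}K_{i'j'}|\le cn^\eta h^2.
\end{equation}
If $i>i'$, this follows from (c) by conditioning on $\F_{i-M}$. If $i=i'$, then $j\ne j'$, and (a) and Lemma \ref{decay}(ii) bound the left side by
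\[
c\int|K(y/h)|\;\E\big|K\big((y+X_j-X_{j'})/h\big)\big|\,dy\le ch^2.
\]

Let $\psi(x)=e^{\iota x}-1-\iota x$. Then $|\psi(x)|\le x^2/2$ and
\[
|\psi(x+y)-\psi(x)-\psi(y)|=|e^{\iota x}-1|\,|e^{\iota y}-1|\le|xy|.
\]
Iterating this inequality and using \eqref{Db}, \eqref{pair} and \eqref{sparse}, we obtain
\begin{equation}\label{add}
\sum_b\E\Big|\psi(D_b)-\sum\nolimits^{(b)}\psi(sK_{ij})\Big|\le c\,\frac nL\,s^2(Ln)^2n^\eta h^2\le cn^{1+2\eta}h\to0.
\end{equation}

\noindent{\bf Step 4.} We compute the conditional characteristic functions. The function $\psi_n(x)=\psi(sK(x/h))$ is even, and $\int|\psi_n|\le cs^2h\le cn^{-2}$. Put $y_b=\sum^{(b)}\E[\psi_n(X_i-X_j)|\G_b]$. Since $\E[D_b|\G_b]=0$, \eqref{add} gives
\begin{equation}\label{yb}
\sum_b\E\big|\E[e^{\iota D_b}-1|\G_b]-y_b\big|\to0.
\end{equation}
Each $X_j$ occurring in $y_b$ is $\G_b$-measurable, because $M\ge L$. So (a) gives $|y_b|\le cL/n$ and
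\[
\sum_by_b=\frac1{2\pi}\int\widehat{\psi_n}(\la)\sum_b\sum_{i\in I_b}\E[e^{\iota\la X_i}|\G_b]\;\overline{\big((i-M)\phi+S_{i-M}\big)}\,d\la.
\]
By (a) and \eqref{S}, deleting $S_{i-M}$ costs $O(\sqrt{r_n})$ in $L^1$. By (b), replacing next $\E[e^{\iota\la X_i}|\G_b]$ by $\phi$ also costs $O(\sqrt{r_n})$. What remains is the nonrandom quantity
\[
(1+o(1))\frac{n^2}{4\pi}\int\widehat{\psi_n}|\phi|^2\,d\la=(1+o(1))\frac{n^2h}2\int\psi(sK(u))\,p_n(hu)\,du,
\]
where $p_n$ is the density with characteristic function $|\phi|^2$. The functions $p_n$ are uniformly bounded, and $p_n(hu)\to\theta$. Also $n^2h|\psi(sK)|\le2t^2K^2$. By dominated convergence, $\sum_by_b\to\Lambda(t)$ in $L^1$, where
\[
\Lambda(t)=-\frac{\sigma^2t^2}2\ \text{ in case (2)},\qquad\Lambda(t)=\frac{\theta w}2\int\psi\Big(\frac{2tK(u)}{\sqrt w}\Big)du\ \text{ in case (3)}.
\]
Lemma \ref{cond} now gives $\E e^{\iota tU_n}\to e^{\Lambda(t)}$. In case (3) this is the characteristic function of $\sqrt w\,(\frac2w\sum_{x\in\Pi}K(x)-\theta)$, and $B_n\sqrt h\to0$. Thus \eqref{two} proves (3).

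\medskip\noindent{\bf Step 5.} We prove asymptotic independence in case (2). Fix $t'\in\R$ and put $Q_b=t'\sum_{bL<k\le(b+1)L}\zeta_k$. Then $t'Z_n-\sum_bQ_b\to0$ in $L^1$, since $L/B_n\to0$. The variable $Q_b$ is independent of $\G_b$. From $Z_n\law Z$ we get $n(\E e^{\iota t'\zeta_1}-1)\to\Psi(t')$, and hence
\begin{equation}\label{Q}
\E e^{\iota Q_b}-1=\frac Ln\big(\Psi(t')+o(1)\big).
\end{equation}

Fix $p\in(\gamma,2)$. Write $Q_b=Q_b'+Q_b''$ by splitting each $G(\ve_k)$ at $B_n$ and centering both parts. The von Bahr--Esseen inequality \cite{BE} states that $\E|\sum Y_k|^p\le2\sum\E|Y_k|^p$ for independent centered $Y_k$. With \eqref{trunc} it yields
\[
\sum_b\E|e^{\iota Q_b}-1|^p\le c\sum_b\big(\E|Q_b'|^p+\E|Q_b''|\big)\le c.
\]
On the other hand, Steps 3 and 4 show that $\sum_b\E\psi(D_b)\to\Lambda(t)$ and, with $2t$ in place of $t$, that $\sum_b\E\psi(2D_b)\to4\Lambda(t)$. The identities
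\[
|e^{\iota x}-1|^2=-2\Re\psi(x),\qquad|e^{\iota x}-1|^4=2\Re\psi(2x)-8\Re\psi(x)
\]
show that $\sum_b\E|e^{\iota D_b}-1|^q$ is bounded for $q=2$ and tends to zero for $q=4$. By interpolation and the bound $|e^{\iota x}-1|\le2$, it tends to zero for every $q>2$. H\"older's inequality with $q=p/(p-1)$ gives
\[
\sum_b\E\big|(e^{\iota D_b}-1)(e^{\iota Q_b}-1)\big|\to0.
\]
Together with \eqref{yb} and \eqref{Q}, this shows that Lemma \ref{cond} applies to $Y_b=D_b+Q_b$, with $z=\Lambda(t)+\Psi(t')$. Hence $(U_n,Z_n)\law(\sigma W,Z)$, and \eqref{two} proves (2).

\medskip\noindent{\bf Step 6.} We prove necessity. Every subsequence has a further subsequence in one of the cases (1)--(4), and the proofs above apply along subsequences.

In case (2) with $w>0$, the left side of \eqref{stable} converges to $\sigma W/\sqrt w-2\kappa Z$, whose law differs from that of $-2\kappa Z$. In case (2) with $w=0$, and in cases (3) and (4), it is not tight. Next, $n\sqrt h\,[T_n(h)-\theta]$ is not tight in case (1), has a non-Gaussian limit in case (2) with $w>0$ and in case (3), and tends to zero in case (4). Finally, $T_n(h)$ is consistent in cases (1) and (2), and inconsistent in cases (3) and (4). The three equivalences follow.
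\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We return to the unperturbed variables. Since $\varrho(1+1/\beta)<1/\gamma$, there is $p\in(1/2,\beta)$ with $\varrho(1+1/p)<1/\gamma$. Use Lemma \ref{decay}(i) for $d\ge|\la|^{1/p}$, and $|C_d|\le1$ otherwise. This gives
\[
\E|S_n(\la)|^2\le n(1+2|\la|^{1/p})+cn^2r_n(1+|\la|)^{-2}.
\]
As $\widehat K$ is integrable, Fourier inversion yields
\[
R_n=\frac1{2\pi n(n-1)}\int\widehat K(\la h_n)\Big(|S_n|^2-\sum_{i=1}^n|e_i|^2\Big)d\la.
\]
Hence $\E|R_n|\le c(r_n+n^{-1}h_n^{-1-1/p})=o(B_n/n)$, and \eqref{stable} follows from \eqref{hoeff} and Lemma \ref{linear}. The choice $\varrho=1/4$ is always allowed, since $\alpha+\gamma<4$. For $h_n=n^{-1/4}$, \eqref{smoothbias} gives $\theta_{h_n}-\theta=O(n^{-1/2})=o(B_n/n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.
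\bibitem{BHP} A. Basse-O'Connor, C. Heinrich and M. Podolskij, On limit theory for functionals of stationary increments L\'evy driven moving averages. arXiv:1806.10352.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{H} T. Honda, Nonparametric density estimation for linear processes with infinite variance. \emph{Ann. Inst. Statist. Math.} 61 (2009), 413--439.
\bibitem{Ja} A. Jakubowski, Principle of conditioning in limit theorems for sums of random variables. \emph{Ann. Probab.} 14 (1986), 902--915.
\bibitem{JJ} S. R. Jammalamadaka and S. Janson, Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.} 14 (1986), 1347--1358.
\bibitem{KLS} D. K\"allberg, N. Leonenko and O. Seleznjev, Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. \emph{J. Nonparametr. Stat.} 26 (2014), 385--411.
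\bibitem{LS} N. Leonenko and O. Seleznjev, Statistical inference for the $\epsilon$-entropy and the quadratic R\'enyi entropy. \emph{J. Multivariate Anal.} 101 (2010), 1981--1994.
\bibitem{LXX} H. Liu, Y. Xiong and F. Xu, Limit theorems for functionals of long memory linear processes with infinite variance. \emph{Stochastic Process. Appl.} 167 (2024), 104237.
\bibitem{LX} H. Liu and F. Xu, Kernel entropy estimation for long memory linear processes with infinite variance. arXiv:2210.03644 (2022).
\bibitem{SSX} H. Sang, Y. Sang and F. Xu, Kernel entropy estimation for linear processes. \emph{J. Time Series Anal.} 39 (2018), 563--591.
\bibitem{S} D. Surgailis, Stable limits of empirical processes of moving averages with infinite variance. \emph{Stochastic Process. Appl.} 100 (2002), 255--274.
\bibitem{TV} T. Tao and V. Vu, Random matrices: the circular law. \emph{Commun. Contemp. Math.} 10 (2008), 261--307.
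\bibitem{WM} W. B. Wu and J. Mielniczuk, Kernel density estimation for linear processes. \emph{Ann. Statist.} 30 (2002), 1441--1459.
\bibitem{XX} Y. Xiong and F. Xu, Kernel entropy estimation for linear processes II. arXiv:2403.19395.
\bibitem{XXY} Y. Xiong, F. Xu and J. Yu, Limit theorems for functionals of linear processes in critical regions. arXiv:2502.20956.
\end{thebibliography}

\end{document}
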